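# Two-Moment Approximations for the Dynamic Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic stochastic knapsack problem, in which $n$ items are accepted or rejected in a given order, each before its weight is known, and overflow is charged at a linear rate. We prove that the means and variances of the weights determine the optimal expected profit up to an additive error $O(\sqrt{\log n})$, and that this rate is attained. The weights are nonnegative, of comparable size, and satisfy a moment bound and Cramér's condition. The revenues, the order of the items, the capacity and an exogenous process of forecast updates are arbitrary. We also prove that a threshold policy computed from means and variances alone is within $O(\log n)$ of the optimal policy for the true distributions. Without Cramér's condition, and in particular for discrete weights, both errors are $O(\log^{3/2}n)$. By contrast, every policy based on means alone can lose $\Omega(\sqrt n)$, and so can receding horizon control with exact distributions.

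## 1. Introduction

A common way to solve a stochastic knapsack problem is to replace each item weight by a convenient random variable with the same mean and variance. Rossi, Prestwich and Tarim (2025) do so for the static problem with a linear overflow penalty. They report that normal surrogates for gamma and lognormal weights usually cost less than 0.5% of the optimal profit. The central limit theorem explains this, because a static knapsack is a fixed sum of independent weights.

The same authors study a dynamic version, the Dynamic Stochastic Knapsack Problem (DSKP), by re-solving the static problem whenever an item arrives. For generic weights they keep the true distributions, and they use a method which they find does not scale. It is natural to ask whether two moments are enough here too.

The central limit theorem does not settle this question. The accepted set depends on the realised weights, and each decision may put a fresh kink into the value function. Feedback may also concentrate the residual capacity, and so undo the averaging on which the theorem relies. We show that two moments are nevertheless enough, and we find the exact order of the error.

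Our results are the following.

- Two instances with the same means and variances have optimal profits within $O(\sqrt{\log n})$ of each other (Theorem 1). No stationarity is assumed, and no condition is placed on the revenues or on the capacity.
- The rate $\sqrt{\log n}$ is attained (Theorem 3). In the static problem the corresponding error is bounded.
- A threshold policy computed from a two-moment surrogate loses $O(\log n)$ against the optimal policy for the true distributions (Theorem 2).
- Policies that use only means can lose $\Omega(\sqrt n)$, and so can the receding horizon heuristic with exact distributions (Proposition 1).

The proofs use a distribution function that describes the state and moves forward in time, and a density that describes the value function and moves backward in time. The error caused by replacing one weight is controlled by the geometric mean of two nonnegative quantities. One is the entropy gained by the density, which totals $O(\log n)$. The other is the dispersion gained by the shadow price of capacity, which totals $O(1)$.

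Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 recalls a classical relaxation. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes.

## 2. Literature review

The static problem with a linear penalty was studied by Kleywegt, Shapiro and Homem-de-Mello (2002), and under normal weights by Merzifonluoğlu, Geunes and Romeijn (2012). Range, Kozlowski and Petersen (2018) and Rossi et al. (2025) use normal approximations for other distributions. For independent items of comparable size, the mean central limit theorem (Goldstein, 2010) bounds the resulting static error by a constant.

When the decision maker chooses the order of insertion, means carry much of the relevant information (Dean, Goemans and Vondrák, 2008; Balseiro and Brown, 2019). When the order is imposed, most guarantees compare a policy with a fluid or hindsight benchmark. Constant or logarithmic regret is known for identically distributed arrivals under conditions on the item types (Lueker, 1998; Arlotto and Gurvich, 2019; Arlotto and Xie, 2020; Jiang and Zhang, 2020). Besbes, Kanoria and Kumar (2022) and Zhang (2026) show that regret can be polynomial when such conditions fail. Our benchmark is the optimal dynamic policy. Cetin, Chen and Goldberg (2025) use this benchmark too, and achieve error $\varepsilon n$ under general correlations, given a simulator of the true process.

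Closer to our question are central limit theorems for controlled sums (Fang et al., 2019; Krylov, 2020). Their general error bounds for Lipschitz payoffs grow like a power of $n$ on our unnormalised scale. Braverman, Gurvich and Huang (2020) bound the error of a two-moment approximation to a Markov decision process through third derivatives of an approximating value function. We assume no such regularity. We are not aware of an earlier subpolynomial two-moment bound for the DSKP with an arbitrary item sequence.

Several of our ingredients are classical. The relaxation in Section 4 and its threshold solution come from airline seat allocation (Brumelle and McGill, 1993; Robinson, 1995). Pairing forward and backward processes is in the spirit of Siegmund (1976), and replacing weights one at a time is Lindeberg's method. Entropy growth under convolution underlies Barron (1986). Lemma 2 is related to the overshoot bound of Lorden (1970), and Lemma 4 to the occupation estimates for martingales in Krylov (1980). Our lower bound uses the fact that a bounded martingale can have total variation of order $\sqrt N$ over $N$ steps (Mertens and Zamir, 1977).

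## 3. The Dynamic Stochastic Knapsack

Items $1,\dots,n$ arrive in this order. Forecasts evolve on a finite scenario tree of any size. Let $\mathcal G_t$ be the information in the node reached when item $t$ arrives, with $\mathcal G_1$ trivial. This node specifies the expected revenue $r_t$ of the item and the law $P_t$ of its weight $\omega_t$. Given the path through the tree, the weights are independent with these laws.

A tree with one path gives the DSKP of Rossi et al. (2025) under independent weights. Larger trees allow random item types, and weights that are correlated through observed factors.

| Symbol | Meaning |
|---|---|
| $C$, $c$ | capacity, and penalty per unit of overflow |
| $r_t$ | expected revenue of item $t$ |
| $\omega_t$, $P_t$, $\mu_t$ | weight of item $t$, its law and its mean |
| $x_t$ | binary decision to accept item $t$ |
| $q_t$ | residual capacity when item $t$ arrives |
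| $\theta_t$ | acceptance threshold for item $t$ |

*Table 1: Notation.*

A policy chooses $x_t$ from $\mathcal G_t$ and $\omega_1,\dots,\omega_{t-1}$. With $q_1=C$ and $q_{t+1}=q_t-x_t\omega_t$, its expected profit is
$$\mathrm E\Big[\sum_{t=1}^n r_tx_t-c\,(-q_{n+1})^+\Big].$$
We call the family $P=(P_t)$ a *model*, and write $\mathrm{OPT}(P)$ for the largest expected profit. Fix a constant $M\ge1$.

**Definition 1.** A law on $[0,\infty)$ is *admissible* if its mean is at least $1/M$, its eighth moment is at most $M$, and it is either a point mass or has variance at least $1/M$. An admissible law is *regular* if it is a point mass or its characteristic function satisfies Cramér's condition in the form
$$1-|\hat P(\xi)|^2\ge\min(1,\xi^2)/M\qquad\text{for all }\xi\in\mathbb R .$$
A model is admissible, or regular, if all its laws are.

**Definition 2.** Two models on the same tree, with the same revenues, capacity and penalty, are *matched* if their laws have equal means and equal variances at every node.

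Take any density on $[0,\infty)$ with a finite eighth moment, and rescale it by factors in a compact subset of $(0,\infty)$. The resulting laws are regular for some $M$, by Taylor's theorem and the Riemann–Lebesgue lemma. This covers the gamma and lognormal test beds of Rossi et al. (2025). It also covers normal laws truncated at zero; at coefficient of variation $0.2$, truncation removes a probability below $3\cdot10^{-7}$.

Throughout, $n\ge2$, and $K$ denotes a constant that depends only on $M$ and may change from line to line. There is a $\delta\in(0,1]$, depending only on $M$, such that every admissible law satisfies $\Pr(\omega\ge\delta)\ge\delta$ and, unless it is a point mass,
$$\Pr(\omega\le\mu-\delta)\ge\delta,\qquad \Pr(\omega\ge\mu+\delta)\ge\delta. \tag{1}$$
Indeed, Hölder's inequality bounds $\mathrm E|\omega-\mu|$ from below, and the Paley–Zygmund inequality applies to $\omega$, $(\omega-\mu)^+$ and $(\mu-\omega)^+$.

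In the proofs we rescale revenues so that $c=1$. The optimal value is then nondecreasing and 1-Lipschitz in the residual capacity. It is therefore optimal to accept when $r_t\ge\mu_t$ and to reject when $r_t\le0$, and our policies do so. Clipping $r_t$ to $[0,\mu_t]$ changes their profits and $\mathrm{OPT}$ by one constant, which is common to matched models. We may thus assume that
$$\alpha_t\triangleq r_t/\mu_t\in[0,1].$$
In a formula for step $t$, the symbol $\mathrm E_P$ averages over a weight $\omega$ with law $P_t$, with everything else held fixed.

## 4. Formal background on the divisible relaxation

In the *divisible problem*, the decision maker sees $\omega_t$, takes any amount $z_t\in[0,\omega_t]$, and earns $\alpha_tz_t$. We also smooth the terminal payoff to $-\int_{-1}^0(y-q_{n+1})^+dy$. This exceeds the original terminal payoff by an amount between 0 and 1.

We describe the solution through probability densities. Let $g_{n+1}$ be uniform on $[-1,0]$. For $t=n,\dots,1$, put $\bar g_t\triangleq\mathrm E[g_{t+1}\mid\mathcal G_t]$ and choose $\theta_t$ with $\int_{\theta_t}^\infty\bar g_t=\alpha_t$. Take $\theta_t=-\infty$ if $\alpha_t=1$, and $\theta_t=+\infty$ if $\alpha_t=0$. Then set
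$$f_t\triangleq\bar g_t\mathbf 1_{(\theta_t,\infty)},\qquad e_t\triangleq\bar g_t-f_t,\qquad g_t\triangleq e_t+f_t*P_t. \tag{2}$$
In words, the top fraction $\alpha_t$ of the mass moves up by an independent copy of $\omega_t$. Finally, let
$$U_t(q)\triangleq\mathrm E\Big[\sum_{j\ge t}r_j\,\Big|\,\mathcal G_t\Big]-\int(y-q)^+g_t(y)\,dy,\qquad \bar U_t\triangleq\mathrm E[U_{t+1}\mid\mathcal G_t].$$

**Lemma 1** (cf. Robinson, 1995). *The divisible problem has optimal value $U_1(C)$, attained by $z_t=\min\{\omega_t,(q_t-\theta_t)^+\}$. Moreover, $\mathrm{OPT}(P)\le U_1(C)$.*

*Proof.* The function $\bar U_t$ is concave, with derivative $\int_q^\infty\bar g_t$. Hence $\alpha_tz+\bar U_t(q-z)$ is maximised over $[0,w]$ at $z=\min\{w,(q-\theta_t)^+\}$. Since $(\alpha_t-\bar U_t'(x))^+=\int_{-\infty}^xf_t$,
$$\max_{0\le z\le w}\{\alpha_tz+\bar U_t(q-z)\}=\bar U_t(q)+\int f_t(y)\min\{w,(q-y)^+\}\,dy. \tag{3}$$
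We also have
$$\min\{w,(q-y)^+\}=w-(y+w-q)^++(y-q)^+. \tag{4}$$
By (4), the average of (3) over $w\sim P_t$ is $U_t(q)$. This is the Bellman equation. Any DSKP policy can be imitated by $z_t=x_t\omega_t$, with the same expected revenue. ∎

## 5. Two-moment approximations for the DSKP

### 5.1. A threshold policy

The *threshold policy* of a model accepts item $t$ if and only if $q_t>\theta_t$. It is specified by one quantile and one convolution per node, and its thresholds do not depend on $C$. We first show that indivisibility costs only a constant, however often the thresholds are crossed.

**Lemma 2.** *In an admissible model, the threshold policy earns at least $U_1(C)-K$. Hence $0\le U_1(C)-\mathrm{OPT}(P)\le K$.*

*Proof.* By telescoping, the profit is at least $U_1(C)-1$ minus the expected sum of the Bellman losses. The loss at step $t$ is zero if $q_t\le\theta_t$, by (3). If $q_t>\theta_t$, it is
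$$U_t(q_t)-r_t-\mathrm E_P\bar U_t(q_t-\omega)=\int e_t(y)\,\mathrm E_P\big(\omega-(q_t-y)\big)^+dy. \tag{5}$$

Let $\beta(z)\triangleq2$ for $z\le0$ and $\beta(z)\triangleq(1+z)^{-5}$ for $z>0$. For $z>0$,
$$\mathrm E_P\beta(z-\omega)-\beta(z)\ge\frac{\delta^2}{(1+z)^6},\qquad \mathrm E_P(\omega-z)^+\le\frac{\mathrm E_P[\omega(1+\omega)^6]}{(1+z)^6}.$$
The loss is therefore at most $KO_t$, where
$$O_t\triangleq\mathbf 1\{q_t>\theta_t\}\int e_t(y)\big[\mathrm E_P\beta(q_t-y-\omega)-\beta(q_t-y)\big]dy\ \ge0.$$

Now consider $Z_t\triangleq\int\beta(q_t-y)g_t(y)\,dy\in[0,2]$. If $q_t>\theta_t$, the terms in $f_t$ cancel in the conditional expectation of $Z_{t+1}-Z_t$, and what remains is $O_t$. If $q_t\le\theta_t$, this conditional expectation is
$$\int f_t(y)\big[\beta(q_t-y)-\mathrm E_P\beta(q_t-y-\omega)\big]dy=0,$$
because all arguments of $\beta$ are nonpositive. Hence $\mathrm E\sum_tO_t\le2$. ∎

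### 5.2. Entropy and dispersion

For an integrable $f\ge0$, a distribution function $F$ and a law $P$, define
$$A(f)\triangleq\frac1{2\pi}\int\big|\widehat{\sqrt f}(\xi)\big|^2\min(1,\xi^2)\,d\xi,\qquad B(f,F,P)\triangleq\int f(y)\,\mathrm{Var}_P\big[F(y+\omega)\big]\,dy.$$
The first quantity measures the roughness of $f$. By Plancherel's theorem,
$$\big\|\sqrt{f(\cdot-w)}-\sqrt{f(\cdot-w')}\big\|_2\le(2+|w-w'|)\sqrt{A(f)}. \tag{6}$$
Put $A_t\triangleq A(f_t)$, except that $A_t\triangleq0$ when $P_t$ is a point mass.

**Lemma 3.** *Suppose that every law of an admissible model is a point mass or satisfies $1-|\hat P_t(\xi)|^2\ge\rho\min(1,\xi^2)$, where $\rho>0$. Then $\mathrm E\sum_tA_t\le K\rho^{-1}\log n$.*

*Proof.* Weights are nonnegative, so $e_t$ and $f_t*P_t$ live on opposite sides of $\theta_t$. By induction, $g_t\le1$. The densities also have finite first moments, so all the entropies $h(u)\triangleq-\int u\log u$ below are finite. Disjointness of the supports gives
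$$h(g_t)-h(\bar g_t)=h(f_t*P_t)-h(f_t)=\mathrm E_P\int f_t(y-\omega)\log\frac{f_t(y-\omega)}{(f_t*P_t)(y)}\,dy.$$

Since $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$, this is at least $\mathrm E_P\|\sqrt{f_t(\cdot-\omega)}-\sqrt{f_t*P_t}\|_2^2$. That in turn is at least the variance of the $L^2$-valued random variable $\sqrt{f_t(\cdot-\omega)}$, which equals
$$\frac1{2\pi}\int\big|\widehat{\sqrt{f_t}}(\xi)\big|^2\big(1-|\hat P_t(\xi)|^2\big)d\xi\ \ge\ \rho A_t.$$

By concavity, $h(\bar g_t)\ge\mathrm E[h(g_{t+1})\mid\mathcal G_t]$. Summing over $t$ and using $h(g_{n+1})=0$ gives $\rho\,\mathrm E\sum_tA_t\le h(g_1)$. The density $g_1$ lives on $[-1,\infty)$ and has mean at most $nM$. The exponential law maximises entropy on a half-line for a given mean, so $h(g_1)\le1+\log(1+nM)$. ∎

**Lemma 4.** *Run the divisible policy of Lemma 1. Let $F_t$ be the distribution function of $q_t$ given $\mathcal G_t$, and let $B_t\triangleq B(f_t,F_t,P_t)$. Then $\mathrm E\sum_tB_t\le1/4$.*

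*Proof.* We have $q_{t+1}=\max\{q_t-\omega_t,\min(q_t,\theta_t)\}$. Given $\mathcal G_t$, this variable is independent of the next node. Therefore
$$F_{t+1}(y)=\mathrm E_PF_t(y+\omega)\quad(y>\theta_t),\qquad F_{t+1}(y)=F_t(y)\quad(y<\theta_t). \tag{7}$$
Let $H(u)\triangleq u(1-u)$ and $\Psi_t\triangleq\int g_t(y)H(F_t(y))\,dy\in[0,1/4]$. By (2) and (7),
$$\mathrm E[\Psi_{t+1}\mid\mathcal G_t]-\Psi_t=\int f_t(y)\big[H(\mathrm E_PF_t(y+\omega))-\mathrm E_PH(F_t(y+\omega))\big]dy=B_t.$$
Sum over $t$. ∎

The quantity $2\Psi_t$ is the mean absolute difference between two conditionally independent copies of the shadow price $U_t'(q_t)$. Feedback can concentrate the residual capacity, but Lemma 4 shows that the optimal divisible policy never reduces the expected dispersion of its price.

### 5.3. Replacing one weight distribution

Let $P$ and $\tilde P$ be admissible laws with the same mean and the same positive variance. Let $f\ge0$ be integrable and let $F$ be a distribution function. In view of (3), the effect of replacing $P$ by $\tilde P$ in one step is
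$$\Delta\triangleq(\mathrm E_{\tilde P}-\mathrm E_P)\iint f(y)\min\{\omega,(q-y)^+\}\,dy\,dF(q). \tag{8}$$
For a 1-Lipschitz function $L$ on $[0,1]$, put $\chi_L(w)\triangleq\int f(y)L(F(y+w))\,dy$. Write $\chi$ when $L$ is the identity.

**Lemma 5.** *Let $A=A(f)$.*

*(i) If $0<s<1$ and $B=B(f,F,(1-s)P+s\tilde P)$, then*
$$|\Delta|\le K\sqrt{\frac{AB}{s(1-s)}}.$$

*(ii) If $B=B(f,F,P)$, then $|\Delta|\le K(A+\sqrt{AB})$. Moreover, for every $z\ge0$,*
$$\big|(\mathrm E_{\tilde P}-\mathrm E_P)\chi_L(\omega+z)\big|\le K(1+z)^4(A+\sqrt{AB}).$$

*Proof.* See Appendix A. The two matched moments supply two finite differences, of which one falls on $f$ and the other on $F$. ∎

### 5.4. Approximation accuracy

**Theorem 1.** *Let $P$ and $\tilde P$ be matched admissible models. If both are regular, then*
$$|\mathrm{OPT}(P)-\mathrm{OPT}(\tilde P)|\le Kc\sqrt{\log n}.$$
*Without regularity, the difference is at most $Kc\,(\log n)^{3/2}$.*

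*Proof.* Let $P^s$ be the model with laws $(1-s)P_t+s\tilde P_t$. It is admissible and matched with $P$. Let $u(s)$ be its divisible optimum. By Lemma 2, it suffices to bound $|u(1)-u(0)|$.

Fix $s$ and construct (2) from $P^s$. Let $j(s')$ be the value of the resulting divisible policy when the weights follow $P^{s'}$. Then $j\le u$ and $j(s)=u(s)$. Telescoping with (3) gives
$$j(s')-u(s)=(s'-s)\,\mathrm E^{s'}\sum_t(\mathrm E_{\tilde P}-\mathrm E_P)\int f_t(y)\min\{\omega,(q_t-y)^+\}\,dy,$$
where $\mathrm E^{s'}$ is expectation under $P^{s'}$. Each summand is bounded by $K$, and the expectation is a polynomial in $s'$.

It follows that $u(s')\ge u(s)-Kn|s'-s|$ for all $s$ and $s'$, so $u$ is $Kn$-Lipschitz. At an interior point $s$ where $u$ is differentiable, $u-j$ has a minimum. Hence, for almost every $s$,
$$u'(s)=j'(s)=\mathrm E\sum_t\Delta_t. \tag{9}$$
Here $\Delta_t$ is (8) for the functions $f_t$ and $F_t$ of the model $P^s$. It is zero when $P_t$ is a point mass.

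Lemma 5(i), the Cauchy–Schwarz inequality and Lemma 4 give
$$|u'(s)|\le\frac{K}{\sqrt{s(1-s)}}\Big(\mathrm E\sum_tA_t\Big)^{1/2}.$$
By convexity, $1-|\hat P^s_t|^2\ge(1-s)(1-|\hat P_t|^2)+s(1-|\hat{\tilde P}_t|^2)$. If both models are regular, Lemma 3 applies with $\rho=1/M$. Integration over $s$ proves the first claim.

If only $\tilde P$ is regular, Lemma 3 applies with $\rho=s/M$. Then $|u'(s)|\le K\sqrt{\log n}/(s\sqrt{1-s})$. We integrate this over $[1/n,1]$ and use the Lipschitz bound on $[0,1/n]$, which gives $K(\log n)^{3/2}$.

If neither model is regular, compare both with the matched model that has gamma laws at the nodes of positive variance. The gamma parameters lie in a compact set determined by $M$, so this model is regular for a larger constant that depends only on $M$. ∎

### 5.5. A policy for item weights following a generic distribution

Suppose now that only the mean and variance are known at each node. The decision maker chooses any regular model $\tilde P$ with these moments and uses its threshold policy.

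**Theorem 2.** *Let $\tilde P$ be regular, and let $P$ be any matched admissible model. When the weights follow $P$, the threshold policy of $\tilde P$ earns at least $\mathrm{OPT}(\tilde P)-Kc\log n$. Its shortfall from $\mathrm{OPT}(P)$ is at most $Kc\log n$ if $P$ is regular, and at most $Kc\,(\log n)^{3/2}$ in general.*

*Proof.* The second statement follows from the first and Theorem 1.

Construct $g_t,f_t,e_t,\theta_t,U_t$ and $A_t$ from $\tilde P$. Let $q_t$ follow the threshold policy under $P$, and let $F_t$ be its distribution function given $\mathcal G_t$. Define $O_t,Z_t,\Psi_t,\Delta_t$ and $B_t=B(f_t,F_t,P_t)$ by the formulas above. Put $\varepsilon_t\triangleq A_t+\sqrt{A_tB_t}$.

We repeat three earlier calculations. Each acquires a term involving $\mathrm E_P-\mathrm E_{\tilde P}$, which vanishes when $P_t$ is a point mass.

*Bellman loss.* The loss (5) acquires the term $\int f_t(y)(\mathrm E_P-\mathrm E_{\tilde P})(y+\omega-q_t)^+dy$. This expression is zero when $q_t\le\theta_t$, because the means agree. By (4), its average over $F_t$ is $\Delta_t$. By Lemma 5(ii), the profit is at least
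$$U_1(C)-1-K\,\mathrm E\sum_t(O_t+\varepsilon_t). \tag{10}$$

*Increment of $Z_t$.* The additional term is $\int f_t(y)(\mathrm E_P-\mathrm E_{\tilde P})\beta(q_t-y-\omega)\,dy$, which is again zero when $q_t\le\theta_t$. Write $\beta(z)=\nu([z,\infty))$, where $\nu$ has a unit atom at 0 and density $5(1+z)^{-6}$ on $(0,\infty)$. The average of the additional term over $F_t$ is then
$$\int(\mathrm E_P-\mathrm E_{\tilde P})\chi(\omega+z)\,\nu(dz).$$
By Lemma 5(ii), its absolute value is at most $K\varepsilon_t$. Thus
$$\mathrm E\sum_tO_t\le2+K\,\mathrm E\sum_t\varepsilon_t. \tag{11}$$

*Increment of $\Psi_t$.* The first identity in (7) still holds. For $y<\theta_t$, we now have
$$F_{t+1}(y)-F_t(y)=\Pr(q_t>\theta_t,\ q_t-\omega_t\le y\mid\mathcal G_t).$$
On this event, $\beta(q_t-y-\omega_t)-\beta(q_t-y)\ge1$. Since $H$ is 1-Lipschitz, the region $y<\theta_t$ contributes at least $-\mathrm E[O_t\mid\mathcal G_t]$ to the expected increment. The region $y>\theta_t$ contributes $B_t+(\mathrm E_P-\mathrm E_{\tilde P})\chi_H(\omega)$, which is at least $B_t-K\varepsilon_t$. Together with (11), this gives
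$$\mathrm E\sum_tB_t\le3+K\,\mathrm E\sum_t\varepsilon_t.$$

Let $\bar A$ and $\bar\varepsilon$ be the expected sums of $A_t$ and $\varepsilon_t$. Both are finite. The Cauchy–Schwarz inequality yields $\bar\varepsilon\le\bar A+\sqrt{\bar A(3+K\bar\varepsilon)}$. Hence $\bar\varepsilon\le K(1+\bar A)$, which is at most $K\log n$ by Lemma 3. Substitute this in (10) and (11), and use $U_1(C)\ge\mathrm{OPT}(\tilde P)$. ∎

## 6. Lower bounds

None of the instances in this section uses exogenous forecast updates.

### 6.1. The rate in Theorem 1 is attained

**Theorem 3.** *Take two laws on $[0,\infty)$ with bounded densities, finite eighth moments, equal means, equal variances and different third moments. There is a $\kappa>0$ with the following property. For every large $n$ there is an instance with $n$ items, some deterministic and the rest independent and identically distributed, whose optimal profit changes by at least $\kappa c\sqrt{\log n}$ when the common law is changed from the first law to the second.*

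*Proof.* See Appendix B. ∎

The instance has $N\asymp\log n$ stages of geometrically decreasing length. In each stage the shadow price moves by about $N^{-1/2}$, and skewness changes the profit by a fixed multiple of that amount. The revenues are chosen so that these changes have the same sign.

### 6.2. Means alone, and receding horizon control

The receding horizon heuristic of Rossi et al. (2025) solves the static problem over the remaining items and implements its first decision. Here we let it use the true laws and solve each static problem exactly.

**Proposition 1.** *For a suitable fixed $M$, there are regular instances on which the receding horizon heuristic loses $\Omega(c\sqrt n)$. The same is true of every policy that knows the weight laws only through their means.*

*Proof.* Let $c=1$, and take four consecutive groups of $m$ items, with $m$ even. Items in groups 1, 3 and 4 have deterministic weight 1, and revenues $1/4$, $3/8$ and $1/8$ respectively. Items in group 2 have a fixed regular law with mean $\mu$ and variance $\sigma^2>0$, and revenue $2\mu$. Let $S$ be the centred total weight of group 2, and let $C=m\mu+3m/2$.

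Suppose a policy accepts $m/2-z$ items from group 1 and acts optimally afterwards. It accepts all of group 2 and is left with capacity $m+z-S$. Each unit above $m$ then earns $1/8$, and each unit below $m$ forfeits $3/8$. Since $\mathrm E(|S|-m/2)^+=O(1)$, the profit is
$$\text{constant}-\tfrac18\,\mathrm E|z-S|+O(1).$$

An optimal static plan adds unit items in decreasing order of revenue until the overflow probability reaches the marginal revenue. It therefore takes all of group 3 and none of group 4. By the central limit theorem it has $z=\sigma\sqrt m\,(\Phi^{-1}(3/4)+o(1))$, where $\Phi$ is the standard normal distribution function. Nothing random is observed during group 1, so re-solving implements an optimal static plan there. The loss relative to $z=0$ is $\Omega(\sqrt m)$.

For the second claim, delete groups 3 and 4 and set $C=m\mu+m/2$. The profit is now a constant minus $z/4+\mathrm E(S-z)^+$. On the scale $\sqrt m$, this cost converges to a strictly convex function whose minimiser is $\sigma\Phi^{-1}(3/4)$. A choice of $z$ made without knowing $\sigma$, even a randomised one, loses $\Omega(\sqrt m)$ for one of any two fixed values of $\sigma$. ∎

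### 6.3. Weights that predict later weights

Our model allows arbitrary exogenous forecast updates, but it does not allow the residual noise in one weight to change later forecasts. Some restriction of this kind is necessary.

Let $C=0$, and let the items come in independent pairs whose two members have the same weight $\omega$. The first member has revenue 0 and the second has revenue $c\mu$. The optimal policy rejects the first member, observes its weight, and accepts the second when $\omega<\mu$. Its profit is $nc\,\mathrm E|\omega-\mu|/4$. Two models with the same mean vector and covariance matrix can therefore differ by $\Omega(cn)$.

## 7. Conclusions

Moment matching remains accurate when the knapsack is filled adaptively. Its worst-case error is $\Theta(\sqrt{\log n})$, compared with $O(1)$ in the static problem. Two moments also suffice for acting well: a single threshold policy has logarithmic loss for all regular distributions with the given means and variances.

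Three questions remain open. We do not know whether the $O(\log n)$ policy bound can be improved, since Theorem 3 concerns optimal values. We do not know whether the additional logarithm for discrete weights is necessary. Finally, our argument uses the ordering of a one-dimensional state, and does not cover several capacity constraints. The constants have not been optimised, and we have not tested the policy numerically.

## Appendix A. Proof of Lemma 5

For an interval $I=[u,v]$, put
$$b(I)\triangleq\int f(y)\big(F(y+v)-F(y+u)\big)^2dy.$$
A variance is half the mean squared difference of two independent copies. Since $F$ is monotone, every law $R$ therefore satisfies
$$B(f,F,R)\ge R(\omega\le u)\,R(\omega\ge v)\,b(I). \tag{12}$$

*Second differences.* Let $[w,w+2d]\subseteq I$, and put $D(x)\triangleq L(F(x+d))-L(F(x))$. Then
$$\chi_L(w+2d)-2\chi_L(w+d)+\chi_L(w)=\int\big[f(x-w-d)-f(x-w)\big]D(x)\,dx.$$
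Factor the bracket as the difference of the square roots times their sum. We have $|D(x)|\le F(x+d)-F(x)$. By the Cauchy–Schwarz inequality and (6), the absolute value of the second difference is at most
$$m_I\triangleq2(2+|I|)\sqrt{A\,b(I)}.$$

*Approximation by an affine function.* We use an argument of Whitney (1957). The function $\chi_L$ is continuous. Let $\ell_I$ be its affine interpolant at the ends of $I$. Suppose that $|\chi_L-\ell_I|$ attains its maximum on $I$ at $x$, and let $d$ be the distance from $x$ to the nearer end. The second difference at $x-d,x,x+d$ is at least this maximum in absolute value, because one of its outer terms vanishes. Hence $|\chi_L-\ell_I|\le m_I$ on $I$.

Let $\ell$ be the affine interpolant of $\chi_L$ at $\mu\pm\delta$. For $w\ge0$, let $I_w$ be the smallest interval containing $w$ and $\mu\pm\delta$. The affine function $\ell-\ell_{I_w}$ is bounded by $m_{I_w}$ at $\mu\pm\delta$, and hence by $K(1+w)m_{I_w}$ at $w$. Therefore
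$$|\chi_L(w)-\ell(w)|\le K(1+w)^2\sqrt{A\,b(I_w)}. \tag{13}$$

*A formula for $\Delta$.* Put $k(w)\triangleq\tilde P(\omega>w)-P(\omega>w)$. The matched moments give $\int_0^\infty k(w)\,dw=\int_0^\infty w\,k(w)\,dw=0$. Since $\min\{\omega,(q-y)^+\}=\int_0^\omega\mathbf 1\{q>y+w\}\,dw$, we obtain, with $L$ the identity,
$$\Delta=-\int_0^\infty k(w)\big(\chi(w)-\ell(w)\big)\,dw. \tag{14}$$

*Part (i).* Define
$$\tau(w)\triangleq\begin{cases}P(\omega\le w)+\tilde P(\omega\le w),&0\le w<\mu-\delta,\\ 1,&|w-\mu|\le\delta,\\ P(\omega\ge w)+\tilde P(\omega\ge w),&w>\mu+\delta.\end{cases}$$
Then $|k(w)|\le\tau(w)\le K(1+w)^{-8}$. By (1) and (12), $B\ge\delta^2s(1-s)\tau(w)\,b(I_w)$. By (13), the integrand in (14) is thus bounded in absolute value by
$$K(1+w)^2\sqrt{\tau(w)}\,\sqrt{\frac{AB}{s(1-s)}}\ \le\ \frac{K}{(1+w)^2}\sqrt{\frac{AB}{s(1-s)}}.$$
Integration proves (i).

*Part (ii).* Put $D_0(x)\triangleq F(x+2\delta)-F(x)\in[0,1]$. Then
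$$\sqrt{b([v,v+2\delta])}=\big\|D_0\sqrt{f(\cdot-v)}\big\|_2 .$$
At $v=\mu-\delta$ this is at most $\sqrt B/\delta$, by (1) and (12). By (6), it is at most $K(1+v)(\sqrt A+\sqrt B)$ for every $v\ge0$.

The interval $I_w$ is covered by $K(1+w)$ such intervals, all with $0\le v\le K(1+w)$. Minkowski's inequality gives $\sqrt{b(I_w)}\le K(1+w)^2(\sqrt A+\sqrt B)$. Hence (13) becomes
$$|\chi_L(w)-\ell(w)|\le K(1+w)^4(A+\sqrt{AB}).$$
The bound on $\Delta$ follows from (14). The second bound follows because $(\mathrm E_{\tilde P}-\mathrm E_P)\ell(\omega+z)=0$ and the fourth moments are bounded. ∎

## Appendix B. Proof of Theorem 3

Rescale so that $c=1$ and both laws have variance 1 and mean $\mu$. Name them $P$ and $\tilde P$ so that $\gamma\triangleq(\mathrm E_{\tilde P}\omega^3-\mathrm E_P\omega^3)/6>0$. Both are regular for some $M$. In this appendix, $K$ and the constants in $O(\cdot)$ depend only on these two laws.

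We bound the derivative (9) from below, uniformly in $s$. All densities and trajectories refer to the divisible problem under $P^s=(1-s)P+s\tilde P$.

*Construction.* Fix integers $d,R\ge2$ and a number $\epsilon>0$, to be chosen at the end. For large $N$, put
$$a\triangleq\epsilon/\sqrt N,\qquad w_k\triangleq R^{N+k},\qquad \mathcal V_k\triangleq\{(j+k/4)a:j\in\mathbb Z\}\cap(0,1).$$
We list the items in reverse order of arrival. For $k=1,\dots,N$, stage $k$ has two parts.

1. For each $v\in\mathcal V_k$, there are $dw_k$ items of deterministic weight 1 and revenue $1-v$.
2. These are followed by *block $k$*, which has $w_k^2$ random items of revenue $\mu$.

In recursion (2), the first part adds a jump of height $dw_k$ to the quantile function at each $v\in\mathcal V_k$. Call the resulting density $p_k$. It consists of *clumps* of mass at most $a$, separated by empty intervals of length at least $dw_k$. In particular,
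$$\text{an interval of length }xw_k\text{ has }p_k\text{-mass at most }(1+x)a. \tag{15}$$
Block $k$ has $\alpha_t=1$ throughout. It convolves $p_k$ with the law of $w_k^2\mu+S_k$, where $S_k$ is centred and has variance $w_k^2$.

Let $\bar m$ be the mean of the density after stage $N$. It does not depend on $s$. Add $N_0\triangleq\lceil2(\bar m+1)\rceil$ items of weight 1 and revenue $1/2$; these arrive first. Set $C=N_0-1$. By Markov's inequality, every median of the density after stage $N$ lies in $[-1,N_0-1]$. Hence $\int_{-\infty}^Cg_1=1/2$ for every $s$. For large $N$, there are at most $R^{5N}$ items.

*Central clumps are narrow.* For a density $g$ with quantile function $Q$, the function $T^*(v)=\int_0^vQ$ is the Legendre transform of $T(x)=\int(x-y)^+g(y)\,dy$. By (15), convolving $p_k$ with the law of $S_k$ changes $T(x)$ by at most
$$\int p_k(y)\,\mathrm E(|S_k|-|x-y|)^+dy\le4a\sum_{j\ge0}\mathrm E(|S_k|-jw_k)^+\le8aw_k.$$
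It therefore changes $T^*$ by at most the same amount.

After stage $k-1$, the function $T^*$ is thus the sum of its initial value, a linear function, the integrals of the inserted jumps, and an error bounded by $16aw_{k-1}$. For $v\in[a,1-2a]$, monotonicity of $Q$ gives
$$Q(v+a)-Q(v)\le\frac{T^*(v+2a)-T^*(v+a)-T^*(v)+T^*(v-a)}{a}\le Kd\,w_{k-1}.$$
The last step uses the fact that $[v-a,v+2a]$ contains at most four points of each $\mathcal V_i$.

Put $\eta\triangleq d/R+1/d$. We conclude that every clump of $p_k$ whose quantile levels lie in $[1/8,7/8]$ has length at most $K\eta w_k$.

*Contribution of a block.* Let $q$ be the residual capacity when block $k$ begins to arrive, and put $m=w_k^2$. Define $\Lambda(z)\triangleq(\mathrm E_{\tilde P}-\mathrm E_P)(\omega-z)^+$. By (4) and (8), the block contributes
$$-m\,\mathrm E\int p_k(y)\,\Lambda(q-y-S')\,dy$$
to (9), where $S'$ is an independent sum of $m-1$ weights.

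With $\varphi$ the standard normal density, we claim that, uniformly in $x$ and $s$,
$$-m\,\mathrm E\Lambda(x-S')=\gamma\,\varphi'\Big(\frac{x-m\mu}{\sqrt m}\Big)+O(m^{-1/2}). \tag{16}$$
Indeed, $\hat\Lambda(\xi)=(\hat P(\xi)-\hat{\tilde P}(\xi))/\xi^2=i\gamma\xi+O(\xi^2)$. In a fixed neighbourhood of zero, Taylor's theorem gives
$$\big|\hat P^s(\xi)^{m-1}-e^{im\mu\xi-m\xi^2/2}\big|\le K(|\xi|+m|\xi|^3)\,e^{-m\xi^2/4}.$$
Outside this neighbourhood, $|\hat\Lambda(\xi)|\le2/\xi^2$, and $|\hat P^s|^{m-1}$ is exponentially small in $m$. Fourier inversion proves (16).

Define
$$G_k(x)\triangleq\int p_k(y)\,\Phi(x-y/w_k)\,dy,\qquad X_k\triangleq(q-m\mu)/w_k.$$
By (16), block $k$ contributes
$$\gamma\,\mathrm E\,G_k''(X_k)+O(1/w_k). \tag{17}$$
By (15), $|G_k''|\le Ka$ everywhere.

Call $\int_{-\infty}^{q_t}g_t$ the *level* at time $t$, and let $V_k$ be the level when block $k$ begins to arrive. The Berry–Esseen theorem gives $V_k=G_k(X_k)+O(1/w_k)$. Call block $k$ *good* if $V_k\in\mathcal V_{k+1}\cap[1/4,3/4]$.

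For a good block, $V_k=v+a/4$ with $v\in\mathcal V_k$. Let $zw_k$ be a point of the clump with levels between $v$ and $v+a$. This clump has length $O(\eta w_k)$, and the $j$th clump on either side is at distance at least $jdw_k$. For $|x-z|\le1$, it follows that
$$G_k(x)=v+a\,\Phi(x-z)+O(a\eta),\qquad G_k''(x)=a\,\varphi'(x-z)+O(a\eta).$$
The function $G_k$ is increasing and $1/w_k=o(a)$. Hence $X_k-z=\Phi^{-1}(1/4)+O(\eta)+o(1)$. Since $\varphi'(\Phi^{-1}(1/4))>0.21$, a good block satisfies
$$G_k''(X_k)\ge a/5 \tag{18}$$
when $\eta$ is small and $N$ is large.

*Blocks are usually good.* By (2) and Lemma 1,
$$\int_{-\infty}^{q}g_t=\mathrm E\int_{-\infty}^{\,q-\min\{\omega_t,(q-\theta_t)^+\}}g_{t+1},$$
so the level is a martingale. It starts at $1/2$ and is constant over deterministic items. By (15), its conditional variance over block $k$ is at most $a^2\,\mathrm E(1+|S_k|/w_k)^2\le4a^2$. Chebyshev's inequality gives
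$$\Pr(V_k\notin[1/4,3/4])\le64\epsilon^2.$$

For $k<N$, the level $V_k$ is the distribution function of $p_{k+1}$ evaluated at the residual capacity after block $k+1$. If $V_k\in[1/4,3/4]\setminus\mathcal V_{k+1}$, this capacity lies in a central clump.

The variable $S_{k+1}/w_{k+1}$ has variance 1. It also has density at most $K$, by Fourier inversion, Cramér's condition and square-integrability of $\hat P^s$. On this scale, the central clumps have length at most $K\eta$ and are at least 1 apart. For every $x\ge1$, the probability of landing in one is therefore at most $K\eta x+x^{-2}$. Taking $x=\eta^{-1/3}$ gives $K\eta^{2/3}$.

*Conclusion.* Choose $d$ large, then $R$ large, and $\epsilon$ small. By (17), (18) and $|G_k''|\le Ka$, each block $k<N$ contributes at least $\gamma a/10$ for large $N$. Block $N$ contributes at least $-Ka$, and deterministic items contribute nothing. Thus
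$$u'(s)\ge\gamma aN/20=\gamma\epsilon\sqrt N/20$$
for almost every $s$. Lemma 2 gives $\mathrm{OPT}(\tilde P)-\mathrm{OPT}(P)\ge\gamma\epsilon\sqrt N/20-K$. Take $N=\lfloor\log n/(5\log R)\rfloor$, and pad the instance with deterministic items of revenue zero. ∎
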